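# Subgradients of the k'th eigenvalue along a matrix pencil: complexity and universality

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis computed the Fréchet, limiting Fréchet and Clarke subdifferentials of the k'th largest eigenvalue on the whole space of real symmetric matrices. I determine how complicated they become when the matrix depends affinely on parameters. Fix $k\ge2$, take rational data, and let the size of the matrix and the number of parameters grow. Testing whether zero is a subgradient is then $\forall\mathbf R$-complete in the Fréchet case and $\exists\mathbf R$-complete in the Clarke case. The limiting test is complete for unions of an $\exists\mathbf R$ and a $\forall\mathbf R$ language when $k=2$, and is $\exists\forall\mathbf R$-complete when $k\ge3$. Moreover, every nonempty compact convex semialgebraic set, padded with zero coordinates, is the limiting and Clarke subdifferential of the second eigenvalue of some real affine family.

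## 1 Introduction

A designer optimizing an eigenvalue can rarely vary every entry of the matrix. In the simplest realistic model the symmetric matrix $A(z)$ depends affinely on a vector $z$, and the objective is its k'th largest eigenvalue $\lambda_k(A(z))$. The first question about a proposed design is whether it is stationary.

When the whole matrix is free, Lewis [11] gives a complete answer. He reduces three kinds of subgradient of an eigenvalue function to the diagonal case. For example, the Clarke subgradients of $\lambda_k$ at the $n\times n$ zero matrix are the positive semidefinite matrices of trace one, and the limiting subgradients are those among them of rank at most $n-k+1$. Related formulas appear in [8], and the theory now covers Jordan algebras [12] and more general spectral decompositions [3].

For a parametrized matrix one combines such formulas with a chain rule, as in the spectral geometry of [14]. When $k=1$ and $A$ is affine the rule is exact, and stationarity is a semidefinite feasibility problem. When $k>1$ it is only an inclusion. The second eigenvalue of $\operatorname{Diag}(z,0,-z)$ vanishes identically, yet the rule only places its subgradients at zero in $[-1,1]$.

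I show what an exact calculus would have to contain. The stationarity tests are complete for the following classes, defined in Section 3.

| | Fréchet | limiting | Clarke |
|---|---|---|---|
| $k=2$ | $\forall\mathbf R$ | $\exists\mathbf R\vee\forall\mathbf R$ | $\exists\mathbf R$ |
| fixed $k\ge3$ | $\forall\mathbf R$ | $\exists\forall\mathbf R$ | $\exists\mathbf R$ |

For diagonal families and fixed $k$, all three tests take polynomial time. There is also an unconditional obstruction. With enough extra parameters, the Clarke subdifferential of $\lambda_2\circ A$ can be any nonempty compact convex semialgebraic set, so by Scheiderer's theorem [17] it need have no semidefinite description.

The closest earlier results I know concern piecewise affine functions. Tian and So [18] proved co-NP-hardness and NP-hardness of Fréchet and Clarke stationarity tests, and Ye [19] gave parameterized lower bounds. I know of no earlier classification for eigenvalues, or of the change in the limiting test between $k=2$ and $k=3$.

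## 2 Notation

I write $S_n$ for the real symmetric $n\times n$ matrices, $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The norm $|\cdot|$ is Euclidean. I identify a polynomial with its coefficient vector. A *pencil* is an affine map
$$A(z)=A_0+\dot A(z),\qquad \dot A(z)=\sum_{i=1}^m z_iA_i,\qquad A_i\in S_n .$$

Let $g$ be locally Lipschitz. The *Fréchet subdifferential* $\partial^Fg(z)$ consists of the vectors $v$ with $g(z+h)\ge g(z)+\langle v,h\rangle+o(|h|)$. Closing its graph gives the *limiting subdifferential* $\partial^Lg$, and the *Clarke subdifferential* is $\partial^Cg(z)=\operatorname{conv}\partial^Lg(z)$. The symbol $\#$ stands for $F$, $L$ or $C$. I use three standard facts.

- *Touching rule.* If $g\le\tilde g$ near $z$, with equality at $z$, then $\partial^Fg(z)\subset\partial^F\tilde g(z)$.
- *Maximum rule* [13, Theorem 3.46]. A limiting subgradient of a finite maximum is a convex combination of limiting subgradients, one from each function attaining the maximum.
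- *Eigenvalue derivatives* [9]. Let $g=\lambda_k\circ A$. Suppose exactly $k-j$ eigenvalues of $A(z)$ exceed $g(z)$, and let the columns of $U$ be an orthonormal basis of the eigenspace of $g(z)$. Then $g'(z;h)=\lambda_j(U^T\dot A(h)U)$, so
$$v\in\partial^Fg(z)\iff \langle v,h\rangle\le\lambda_j(U^T\dot A(h)U)\ \text{ for all }h. \tag{2.1}$$

My examples are block diagonal. Let $k\ge2$, let $X$ and $Y$ be symmetric with $X$ of size at least $k$, and let $\tau$ be real. Writing $Y^{\oplus k}$ for $k$ copies of $Y$, and sorting eigenvalues, gives
$$\lambda_k(X\oplus Y^{\oplus k})=\max\{\lambda_k(X),\lambda_1(Y)\}, \tag{2.2}$$
$$\lambda_k(X\oplus\tau\oplus Y^{\oplus k})=\min\Big\{\max\{\lambda_k(X),\lambda_1(Y),\tau\},\ \max\{\lambda_{k-1}(X),\lambda_1(Y)\}\Big\}. \tag{2.3}$$
If the second term in (2.3) is strictly smaller than the first, then $\tau>\lambda_1(Y)$.

Subtracting $\langle v,z\rangle I$ from a pencil translates each subdifferential by $-v$. Appending a large constant diagonal entry turns $\lambda_k$ locally into $\lambda_{k+1}$. The familiar Schur complement device also lets me use quadratic entries.

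**Lemma 2.1 (Linearization)** *Suppose $P:\mathbf R^m\to S_n$ has polynomial entries of degree at most two, and $P(0)=0$. Then some pencil $A$ satisfies*
$$\partial^\#(\lambda_k\circ A)(0)=\partial^\#(\lambda_k\circ P)(0)$$
*for all $k\le n$ and each $\#$. For rational $P$, a rational $A$ can be computed in polynomial time.*

*Proof.* Write $P(z)=P_1(z)+(z\otimes I)^T\Theta(z\otimes I)$, with $P_1$ linear and $\Theta$ symmetric. For a large integer $c$, the matrix $\Theta+cI$ is diagonally dominant. It is therefore a nonnegative combination of matrices $aa^T$, where $a$ has entries $0,\pm1$. Binary expansion of $ij$ expresses a positive rational $i/j=ij/j^2$ as a short sum of rational squares. Hence there is a linear map $E$, rational and efficiently computable when $P$ is rational, with
$$\tilde P(z):=P(z)+c|z|^2I=P_1(z)+E(z)^TE(z).$$
The term $c|z|^2$ does not affect subdifferentials at zero. Put
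$$A(z)=\begin{pmatrix}P_1(z)&E(z)^T\\E(z)&-I\end{pmatrix}.$$
For $t>-1$, the Schur complement of the lower block of $A(z)-tI$ is $(1+t)\tilde P(z/(1+t))-tI$. Counting positive eigenvalues shows
$$\lambda_k(A(z))\le t\iff\lambda_k\Big(\tilde P\Big(\frac z{1+t}\Big)\Big)\le\frac t{1+t}.$$
Both functions vanish at zero, and their epigraphs correspond locally under $(z,t)\mapsto(z,t)/(1+t)$. This diffeomorphism has derivative the identity at the origin. The Fréchet and limiting normal cones there thus agree, and so do the subdifferentials [15, 6.7 and 8.9]. ∎

## 3 Real quantifiers

The classes $\exists\mathbf R$, $\forall\mathbf R$ and $\exists\forall\mathbf R$ consist of the languages reducible to the truth of sentences over the reals with the indicated blocks of quantifiers. All reductions are polynomial-time many-one reductions in the bit model. The class $\exists\mathbf R\vee\forall\mathbf R$ consists of unions of one language from each of the first two classes.

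The problem $\mathrm{STAT}^\#_k$ asks whether a given rational pencil, of any size $n\ge k$ and with any number of parameters, satisfies $0\in\partial^\#(\lambda_k\circ A)(0)$. I compare it with the following known problems (see [16, Section 2] and [6]).

**Theorem 3.1 (Complete Problems)** *Let $p$ be a rational polynomial whose degree is at most a suitable absolute constant, and let $a$ and $b$ range over a cube $[-1,1]^l$. Deciding "$\exists b:p(b)=0$" and deciding "$\exists b:p(b)<0$" are $\exists\mathbf R$-complete. Deciding "$\exists a\,\forall b:p(a,b)>0$" is $\exists\forall\mathbf R$-complete.*

Call a prenex formula *short* if its length is polynomial in the size of the input under discussion, and its degrees and number of quantifier blocks are bounded. The next device is standard (compare Koiran [10]).

**Lemma 3.2 (Small Numbers)** *Suppose a short formula defines $S\subset\mathbf R^l$. Let $N$ exceed a suitable polynomial in its length, and put $\epsilon_i=2^{-2^{iN}}$.*

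*(a) If $S$ has empty interior, then $(\epsilon_1,\dots,\epsilon_l)\notin S$.*

*(b) If $l=1$, each of $(0,\epsilon_1]$ and $[-\epsilon_1,0)$ lies in $S$ or is disjoint from it.*

*Proof.* Quantifier elimination [1, Theorem 14.16] describes $S$ by the signs of nonzero integer polynomials $f$ whose degrees and coefficient lengths are at most exponential in a polynomial of the length. So I may assume $\deg f<2^N$ and $|f|_1<1/\epsilon_1$. At the points in question, distinct monomials of degree below $2^N$ differ in absolute value by a factor of at least $1/\epsilon_1$. One term of $f$ thus dominates the others, so no $f$ vanishes. Membership in $S$ is therefore locally constant there. ∎

Repeated squaring defines the numbers $\epsilon_i$ by polynomially many quadratic equations.

**Proposition 3.3 (Upper Bounds)** *For every $k$,*
$$\mathrm{STAT}^F_k\in\forall\mathbf R,\qquad \mathrm{STAT}^L_k\in\exists\forall\mathbf R,\qquad \mathrm{STAT}^C_k\in\exists\mathbf R.$$
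*Furthermore, $\mathrm{STAT}^L_2\in\exists\mathbf R\vee\forall\mathbf R$.*

*Proof.* Let $g=\lambda_k\circ A$. Quantifying over ordered spectral decompositions makes (2.1) a short universal formula. This settles the Fréchet case.

Limiting stationarity says that, for every $\epsilon>0$, some $z$ and $v\in\partial^Fg(z)$ satisfy $|z|^2+|v|^2<\epsilon$. By Lemma 3.2(b) it suffices to test $\epsilon=2^{-2^N}$. This gives an $\exists\forall$ sentence.

For the Clarke case, call $(z,v)$ *smooth* if $U^TA_iU=v_iI$ for $i=1,\dots,m$. This condition is existential, and it implies $\nabla g(z)=v$. The number of distinct eigenvalues of $A(z)$ is the dimension of the span of its powers, so it is maximal off a proper algebraic set. Off that set the multiplicities are locally constant, and the derivative formula shows that $z$ belongs to a smooth pair. Clarke's gradient formula ignores null sets [5, Theorem 2.5.1]. Hence $0\in\partial^Cg(0)$ exactly when, for every $\epsilon>0$, there are $m+1$ smooth pairs with $|z|<\epsilon$ whose vectors $v$ have a convex combination of norm below $\epsilon$. Lemma 3.2(b) again removes $\epsilon$.

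Finally let $k=2$. Where $\lambda_1(A(z))>\lambda_2(A(z))$, formula (2.1) has $j=1$. It then says that $v_i=\operatorname{tr}(YU^TA_iU)$ for some positive semidefinite $Y$ of trace one, which is existential. So whether zero is a limit of Fréchet subgradients at such points tending to the origin is an $\exists\mathbf R$ question.

The alternative is a sequence $(z^i,v^i)\to0$ with $v^i\in\partial^Fg(z^i)$ and $\lambda_1(A(z^i))=\lambda_2(A(z^i))$. Along a subsequence, the bases in (2.1) converge to an orthonormal family $U$ in the top eigenspace of $A_0$, and $\lambda_2(U^T\dot A(h)U)\ge0$ for all $h$. Interlacing gives $g'(0;h)\ge0$. Thus the alternative implies $0\in\partial^Fg(0)$, a $\forall\mathbf R$ condition which itself implies limiting stationarity. ∎

## 4 Windows and the Clarke subdifferential

Formula (2.3) can hide an eigenvalue outside a prescribed region. I describe such regions by *strict systems*: finite lists of strict polynomial inequalities in variables ranging over $(-1,1)$.

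**Lemma 4.1 (Quadratic Forms)** *For each strict system there are quadratic forms $Q_i$, in variables $w=(s,\tilde z,\dots)$, such that $\max_iQ_i(w)<0$ implies $s\ne0$, and the solutions of the system are exactly the points $\tilde z/s$ with $\max_iQ_i(w)<0$. For rational systems of bounded degree the construction takes polynomial time.*

*Proof.* Let $d\ge1$ bound the degrees. Introduce variables $\epsilon$ and $y_\alpha$ for multi-indices $0<|\alpha|\le d$, and put $y_0=1$. Impose $z_i^2<1$, and $|y_{\alpha+e_i}-z_iy_\alpha|<\epsilon$ for $|\alpha|<d$. These force $|y_\alpha-z^\alpha|\le d\epsilon$. Replace each inequality $p(z)>0$ by $\langle p,y\rangle>d|p|_1\epsilon$. The new inequalities imply the old, and any old solution extends by taking $y_\alpha=z^\alpha$ and $\epsilon$ small. Now homogenize to degree two using $s$, and add $-s^2<0$. ∎

The first application adapts a switching construction used for piecewise affine functions in [18, 19].

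**Proposition 4.2 (Clarke Hardness)** *The problem $\mathrm{STAT}^C_2$ is $\exists\mathbf R$-hard.*

*Proof.* Apply Lemma 4.1 to the inequality $p<0$ of Theorem 3.1. By (2.2),
$$g(t,w)=\max\{\min\{t,0\},\ \max_iQ_i(w)\}$$
is the second eigenvalue of a matrix to which Lemma 2.1 applies. If $p\ge0$ on the cube, then $g=\max_iQ_i$, so $\partial^Cg(0)=\{0\}$. Otherwise $g(t,w)=t$ on the open set $\max_iQ_i(w)<t<0$, whose closure contains the origin. Thus $(1,0)\in\partial^Cg(0)$ exactly when $p$ takes a negative value. ∎

The next construction prescribes the gradient of the visible eigenvalue as well.

**Lemma 4.3 (Windows)** *Let $0<\delta\le1$. Let $\Omega\subset\{(v,\rho)\in\mathbf R^m\times\mathbf R:|v|<1,\ \rho>0\}$ be a coordinate projection of the solution set of a strict system. There are a symmetric matrix $W(x,w)$, a diagonal matrix $D(x,w)$ and a quadratic form $\tau(w)$, where $x\in\mathbf R^m$, such that $\phi=\lambda_1\circ W$ and $\nu=\lambda_1\circ D$ have the following properties.*

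*(a) The entries of $W$ have degree at most two and vanish at the origin. The diagonal entries of $D$ are the $\pm\delta x_j$ and quadratic forms in $w$. Also $\lambda_2\circ W\le0\le\nu$.*

*(b) At each point of the "window" $\{\nu<\tau\}$, the function $\phi$ is smooth, $\nabla_w\phi=O(|w|)$, and $|\nabla_x\phi-v|<\rho$ for some $(v,\rho)\in\Omega$.*

*(c) If $(v,\rho)\in\Omega$ and $4m\rho<\delta$, there are arbitrarily small $w$ with*
$$\phi(0,w)=\nu(0,w)=0<\tau(w),\qquad\nabla\phi(0,w)=(v,0).$$

*For rational data of bounded degree the construction takes polynomial time.*

*Proof.* The map $u\mapsto v=2u/(1+|u|^2)$ is a bijection of the open unit ball. Substitute it in the system, clear denominators, and add the inequalities $|u|^2<1$ and $4m\rho<\delta$. Apply Lemma 4.1, writing $\tilde u=su$ and $\tilde\rho=s\rho$. Add one more variable $\theta$ to $w$, and include $\theta^2-\tilde\rho^2$ among the forms $Q_i$. With $a=(s,\tilde u)$, define
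$$\tau=\theta^2,\qquad D=\operatorname{Diag}(\pm\delta x_j,\ \tau+Q_i),\qquad W=X(x)+aa^T-|a|^2I,$$
where
$$X(x)=\begin{pmatrix}0&x^T\\x&0\end{pmatrix}.$$
The matrix $X(x)$ has norm $|x|$ and at most one positive eigenvalue, and $W\preceq X(x)$. This gives (a).

In the window, every $Q_i$ is negative and $\delta|x|_\infty<\theta^2$. So $w$ determines a pair $(v,\rho)\in\Omega$, and
$$|x|<m\rho^2s^2/\delta<\rho|a|^2/4 .$$
Let $\Pi$ be the projection onto $a^\perp$, so that $W=X(x)-|a|^2\Pi$. Then $\phi\ge-|x|>|x|-|a|^2\ge\lambda_2(W)$. The top eigenvalue is thus simple and smooth. Its unit eigenvector $e$ satisfies $(|a|^2+\phi)\Pi e=\Pi X(x)e$, whence $|\Pi e|\le2|x|/|a|^2$.

Now $\langle\nabla_x\phi,h\rangle=e^TX(h)e$, while $\langle v,h\rangle=a^TX(h)a/|a|^2$. The trace norm of $ee^T-aa^T/|a|^2$ is $2|\Pi e|$. Hence $|\nabla_x\phi-v|\le4|x|/|a|^2<\rho$. Since $w$ enters $W$ only through quadratic forms, (b) follows.

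For (c), choose $w$ representing $(v,\rho)$, with $\theta\ne0$ so small that every $\tau+Q_i$ is negative. Then scale $w$ towards zero. At $x=0$ the function $\phi$ vanishes for all $w$, with eigenvector $a$. ∎

**Theorem 4.4 (Universality)** *Let $k\ge2$, and let $K\subset\mathbf R^m$ be nonempty, compact, convex and semialgebraic. Then for some $m'$ there is a real pencil $A$ on $\mathbf R^m\times\mathbf R^{m'}$ with*
$$\partial^L(\lambda_k\circ A)(0)=\partial^C(\lambda_k\circ A)(0)=K\times\{0\}.$$

*Proof.* It suffices to treat $k=2$. A singleton $\{v\}$ comes from $\langle v,x\rangle I$. Otherwise translate, restrict to the linear span, and scale, so that $K$ lies in the open unit ball and contains the closed ball of some radius $\delta>0$ about zero. The discarded coordinates simply do not appear in the pencil.

Let $\Omega$ consist of the pairs $(v,\rho)$ with $\rho>0$ for which the closed ball of radius $\rho$ about $v$ lies in the interior of $K$. This set is open and semialgebraic, so it has the form $\bigcup_i\bigcap_j\{p_{ij}>0\}$, with finitely many polynomials [2, Theorem 2.7.2]. Scale them so that $|p_{ij}|<1$ on the cube. Then $\Omega$ is a projection of the strict system
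$$t_i<p_{ij}(v,\rho),\qquad\mu_i>0,\qquad\sum_i\mu_it_i>0 .$$

Apply Lemma 4.3. By (2.3),
$$g=\lambda_2(W\oplus\tau\oplus D\oplus D)=\min\big\{\max\{\nu,\tau\},\ \max\{\nu,\phi\}\big\},$$
and the second term is strictly smaller only inside the window. By the touching and maximum rules, every Fréchet subgradient of $g$ is a convex combination of gradients of $\tau$, of entries of $D$, and (inside the window only) of $\phi$. At the origin, all limits of these gradients lie in $K\times\{0\}$. Hence $\partial^Cg(0)\subset K\times\{0\}$.

Conversely, let $v$ be interior to $K$. Near each point $(0,w)$ supplied by part (c), $g=\max\{\nu,\phi\}\ge\phi$, with equality at that point. So $(v,0)\in\partial^Fg(0,w)$, and therefore $(v,0)\in\partial^Lg(0)$. Take closures and apply Lemma 2.1. ∎

Every Clarke subdifferential of $\lambda_k\circ A$ is nonempty, compact, convex and semialgebraic, so no hypothesis on $K$ can be dropped. Some such sets are not projections of solution sets of linear matrix inequalities [17].

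## 5 Moments and the second eigenvalue

Rank conditions are a well-known way to encode polynomial equations [4]. I need an encoding whose small subgradients can all be identified.

Fix $d\ge1$ and $l\ge2$. A point $b$ of the cube $[-1,1]^l$ is *stationary* for a polynomial $q$ if $\langle\nabla q(b),b'-b\rangle\ge0$ for all $b'$ in the cube. By the semialgebraic Sard theorem, applied to each face, $q$ has finitely many stationary values. Let $\Sigma$ be the set of polynomials of degree at most $d$ that are nonnegative on the cube or vanish at a stationary point. By compactness of the cube, $\Sigma$ is a closed cone.

Put $J=l(l+1)/2$. My variables are $\xi=(y,Z)$, where $y=(y_\alpha)_{|\alpha|\le d}$ and $Z$ is a $J\times J$ matrix. Norms of $\xi$ are taken entrywise. Row $j$ of $Z$ lists the entries above the diagonal of a skew-symmetric matrix $Z_j$ of size $l+1$. Let $H_0(y)$ have the columns
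$$(y_\alpha,\ y_{\alpha+e_1},\dots,y_{\alpha+e_l})^T\qquad(|\alpha|<d),$$
and define
$$H(\xi)=[\,H_0(y)\mid Z_1\mid\cdots\mid Z_J\,],\qquad G(\xi)=\max\{\sigma_2(H(\xi)),\ |y|_\infty-y_0\}.$$
The skew blocks will matter only in Section 6. By (2.2), $G=\lambda_2\circ M$ for the linear pencil
$$M=\hat H\oplus\Delta\oplus\Delta,\qquad\hat H=\begin{pmatrix}0&H\\H^T&0\end{pmatrix},\qquad\Delta=\operatorname{Diag}(\pm y_\alpha-y_0).$$
Let $\Lambda$ be $6d$ times the number of entries of $H$, and put $\kappa=1/(16\Lambda^2)$.

**Proposition 5.1 (Moments)** *If $\eta=-(q,B)$ satisfies $|\eta|_1<\kappa$, then*
$$\eta\in\partial^FG(0)\iff q\ge0\text{ on the cube},\qquad\eta\in\partial^LG(0)\iff q\in\Sigma .$$

*Proof.* Write $\psi(b)=((b^\alpha)_\alpha,0)$. The function $G$ vanishes on the cone of points $t\psi(b)$, with $t\ge0$ and $b$ in the cube.

*Step 1: an error bound.* Given $\xi$, put $\epsilon=G(\xi)$. I claim that some $\xi^*=t\psi(b)$ in this cone satisfies
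$$|\xi-\xi^*|_\infty\le6d\epsilon. \tag{5.1}$$
The two largest singular values of a skew matrix coincide, so $|Z|_\infty\le\epsilon$. If $y_0\le\epsilon$, then $|y|_\infty\le2\epsilon$ and I take $t=0$.

Otherwise $|y|_\infty\le2y_0$. Take $t=y_0$, and choose $b$ in the cube with $|y_{e_i}-y_0b_i|\le\epsilon$. Every $2\times2$ submatrix of $H_0(y)$ has $\sigma_1\le4y_0$ and $\sigma_2\le\epsilon$. Therefore $|y_0y_{\alpha+e_i}-y_{e_i}y_\alpha|\le4y_0\epsilon$, which gives $|y_{\alpha+e_i}-b_iy_\alpha|\le6\epsilon$. Induction on $|\alpha|$ proves (5.1).

Since $6d\kappa<1/2$, it follows that
$$G(\xi)-\langle\eta,\xi\rangle\ge tq(b). \tag{5.2}$$
At $\xi=\psi(b)$ the left side equals $q(b)$. As $G$ is positively homogeneous, this proves the Fréchet assertion.

*Step 2: small subgradients occur only on the cone.* Suppose $\eta\in\partial^FG(\xi)$ and $\epsilon=G(\xi)>0$. Homogeneity gives $\langle\eta,\xi\rangle=\epsilon$. Hence $|\xi|_\infty>\epsilon/\kappa$, and so $y_0>\epsilon/(2\kappa)$.

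Let $u$ be a unit eigenvector of $M(\xi)$ for the eigenvalue $\epsilon$, and let $u'$ be its part in the first block. By (5.1), $|\hat H(\xi^*)u'|\le2\Lambda\epsilon$. The nonzero eigenvalues of $\hat H(\xi^*)$ are $\pm\sigma$ for some $\sigma\ge y_0$, and $\Delta(\xi^*)\preceq0$. Thus
$$u^TM(\xi^*)u\le\frac{|\hat H(\xi^*)u'|^2}{y_0}\le8\Lambda^2\kappa\epsilon=\frac\epsilon2 .$$
Now (2.1) gives $\langle\eta,\xi^*-\xi\rangle\le-\epsilon/2$, contradicting (5.1).

*Step 3: limits.* Suppose $q$ vanishes at a stationary point $\bar b$. Then $q(b)\ge-O(|b-\bar b|^2)$ on the cube. For $\xi$ near $\psi(\bar b)$, the pair $(t,b)$ in Step 1 is within $O(|\xi-\psi(\bar b)|)$ of $(1,\bar b)$. So (5.2) shows $\eta\in\partial^FG(\psi(\bar b))$, and homogeneity gives $\eta\in\partial^LG(0)$. Together with the Fréchet assertion, this covers every $q\in\Sigma$.

Conversely, suppose $\eta\in\partial^FG(\xi)$ for some $\xi$. By Steps 1 and 2, $\xi=t\psi(b)$. If $t=0$, then $q\ge0$. If $t>0$, varying $t$ gives $q(b)=0$, and varying $b$ shows that $b$ is stationary. Either way $q\in\Sigma$. Since $\Sigma$ is closed, the conclusion passes to limiting subgradients. ∎

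The chain of squares in the next proof resembles one in [16]. Here I must control all of its stationary values.

**Proposition 5.2 (Second Eigenvalue)** *The problem $\mathrm{STAT}^F_2$ is $\forall\mathbf R$-hard, and $\mathrm{STAT}^L_2$ is hard for $\exists\mathbf R\vee\forall\mathbf R$.*

*Proof.* The first claim follows from Theorem 3.1 and Proposition 5.1 after scaling the polynomial. For the second, take polynomials $p$ and $f$ as in Theorem 3.1. It suffices to construct $q$ of bounded degree such that $q\in\Sigma$ exactly when $p\ge0$ on the cube or $f$ has a zero there.

By Lemma 3.2, choose $N$ so that $p$ has no stationary value in $[-\epsilon,0)$, where $\epsilon=2^{-2^N}$. For $u\in[0,1]^N$, put $u_0=1/2$, $u_{N+1}=0$, and
$$r_j=u_{j+1}-u_j^2,\qquad\omega(u)=\sum_{j=0}^Nr_j^2>0 .$$
Then $\partial\omega/\partial u_j=2(r_{j-1}-2u_jr_j)$.

At a stationary point, $r_{j-1}\le2u_jr_j$ for $1\le j\le N$. This is stationarity when $u_j>0$, and is immediate when $u_j=0$. Since $r_N\le0$, every $r_j\le0$, and so $u_j\le2^{-2^j}$. In particular $u_j<1$, so stationarity also gives $r_{j-1}\ge2u_jr_j$. Hence $|r_{j-1}|\le|r_j|/2$ and $\omega\le2u_N^4\le\epsilon$.

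All stationary values of $\omega$, including its minimum, thus lie in $(0,\epsilon]$. Consequently $p(b)+\omega(u)$ has no stationary zero, and it is nonnegative exactly when $p$ is. Set
$$q(b,u,c)=\big(p(b)+\omega(u)\big)f(c)^2,$$
rescaling $u$ affinely to range over $[-1,1]^N$. A zero of $f$ gives a stationary zero of $q$. If $f$ has no zero, then $q$ has no stationary zero, and $q\ge0$ exactly when $p\ge0$. ∎

## 6 The third eigenvalue and the main result

To encode "$\exists a\,\forall b:p(a,b)>0$", I let a window select $a$ and let $G$ test $p(a,\cdot)$. The difficulty is that, as $a$ moves, stationary values of $p(a,\cdot)$ can cross zero even when the sentence is false. I therefore restrict $a$ to a finite set first. The dimension count below is akin to that of Drusvyatskiy and Lewis [7].

**Lemma 6.1 (Candidates)** *Given the sentence "$\exists a\,\forall b:p(a,b)>0$" of Theorem 3.1, one can construct in polynomial time a rational strict system of bounded degree, with a projection $\Omega$ as in Lemma 4.3, having the following properties.*

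*(a) If the sentence is true, some polynomial $q$, nonnegative on the cube and with $|q|_1<\kappa/2$, satisfies $(q,\rho)\in\Omega$ for all small $\rho>0$.*

*(b) If it is false, one compact subset of $\mathcal O=\{q\notin\Sigma:|q|_1<\kappa/2\}$ contains the ball of radius $\rho$ about $v$ for every $(v,\rho)\in\Omega$.*

*Proof.* Put $f(a)=\min_bp(a,b)$. For $c\in\mathbf R^l$, let $T(c)$ consist of those $a$ in the cube for which there are $b^0,\dots,b^l$ in the cube and convex weights $\mu_j$ satisfying, for all $i$ and $j$,
$$p(a,b^j)=p(a,b^0),\qquad\big(1-(b^j_i)^2\big)\,\partial_{b_i}p(a,b^j)=0,$$
$$(1-a_i^2)\Big(c_i+\sum_j\mu_j\,\partial_{a_i}p(a,b^j)\Big)=0 .$$
Every maximizer of $f(a)+\langle c,a\rangle$ lies in $T(c)$. This follows from Danskin's and Carathéodory's theorems, applied on the face containing the maximizer in its relative interior.

I claim that the set of $c$ with $T(c)$ infinite has empty interior. Otherwise the graph $\{(c,a):a\in T(c)\}$ has dimension greater than $l$. By semialgebraic selection and stratification, it contains a smooth manifold of that dimension on which the $b^j$ and $\mu_j$ are smooth functions, and each $a_i$ and $b^j_i$ is either constant or confined to $(-1,1)$. On this manifold the equations give
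$$d\big(p(a,b^0)\big)=\sum_j\mu_j\langle\nabla_ap(a,b^j),da\rangle=-\langle c,da\rangle .$$
So the symplectic form $\sum_idc_i\wedge da_i$ vanishes on it. This forces its dimension to be at most $l$, a contradiction.

The set $T(c)$ is infinite exactly when one of its coordinate projections contains an interval, and this is a short formula. By Lemma 3.2, the choice $c=(\epsilon_1,\dots,\epsilon_l)$ makes $T=T(c)$ finite. The same lemma lets me arrange that $\max f>2|c|_1$ whenever $\max f>0$. The sentence is then true exactly when $f(a)>0$ for some $a\in T$.

The stationary values of the polynomials $p(a,\cdot)$, for $a\in T$, form a finite set with a short description. Choose $\gamma=2^{-2^{N'}}$, with $N'$ polynomially bounded, so that none lies in $(0,\gamma]$. Define
$$V=\Big\{\frac{\kappa}{4(|p|_1+1)}\big(p(a,\cdot)-\gamma\big):a\in T\Big\}.$$
Every $v\in V$ has $|v|_1<\kappa/2$. If the sentence is true, $V$ contains a nonnegative polynomial, because $f(a)$ is a stationary value. If it is false, $V\subset\mathcal O$.

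It remains to thicken $V$. Using repeated squaring, slack variables and rescaling, write $V$ as the projection of the real zero set of a polynomial map $R(v,z)$. The map has bounded degree and polynomial size, and its zeros lie in the open cube. The compact sets
$$V_\epsilon=\{q:\ |q-v|\le\epsilon\text{ and }|R(v,z)|_\infty\le\epsilon\text{ for some }(v,z)\text{ in the closed cube}\}$$
decrease to $V$ as $\epsilon\downarrow0$. If the sentence is false, the short formula $V_\epsilon\subset\mathcal O$ thus holds for small $\epsilon$. By Lemma 3.2 it holds at $\epsilon=2^{-2^{N''}}$, where $N''$ is a polynomial in the input size. Let $\Omega$ be the projection onto $(v,\rho)$ of
$$|v|^2<1,\qquad|R(v,z)|_\infty<\rho<\epsilon .$$
The last bound is expressed by $0<\rho_0<1/2$ and $0<\rho_{j+1}<\rho_j^2$, with $\rho=\rho_{N''}$. ∎

**Proposition 6.2 (Third Eigenvalue)** *The problem $\mathrm{STAT}^L_3$ is $\exists\forall\mathbf R$-hard.*

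*Proof.* Apply Lemma 4.3 to the set $\Omega$ of Lemma 6.1, with $\delta=1$ and with $y$ in the role of $x$. In the variables $(y,Z,t_1,t_2,w)$, define
$$Y=(\Delta+t_1I)\oplus(W+t_2I)\oplus D,\qquad g=\lambda_3\big((\hat H+t_1I)\oplus\tau\oplus Y^{\oplus3}\big).$$
By (2.3), $g=\min\{g_1,g_2\}$, where
$$g_1=\max\{\sigma_3(H)+t_1,\ \lambda_1(Y),\ \tau\},\qquad g_2=\max\{G+t_1,\ \phi+t_2,\ \nu\}.$$
Let $B$ be $\kappa/(2J)$ times the $J\times J$ identity, and put
$$\zeta=\big(0,\ -\tfrac12B,\ \tfrac12,\ \tfrac12,\ 0\big).$$
In view of Lemma 2.1, it suffices to show that $\zeta\in\partial^Lg(0)$ exactly when the sentence is true.

Suppose it is true. Take $q$ from Lemma 6.1(a) and a corresponding small $w$ from Lemma 4.3(c). At the point $(0,0,0,0,w)$ we have $g_2=0<g_1$. Nearby, Proposition 5.1 gives
$$g=g_2\ge\tfrac12(G+t_1+\phi+t_2)\ge\tfrac12\big(-\langle q,y\rangle-\langle B,Z\rangle+t_1+\phi+t_2\big).$$
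The last function is smooth, vanishes at the point, and has gradient $\zeta$ there. So $\zeta$ is a Fréchet subgradient at points arbitrarily near the origin.

Now suppose the sentence is false, but $\zeta^i\in\partial^Fg(z^i)$ with $z^i\to0$ and $\zeta^i\to\zeta$.

Consider first an index with $g(z^i)=g_1(z^i)$, so that $\zeta^i\in\partial^Fg_1(z^i)$. Let $u_1,u_2$ be two leading left singular vectors of $H$ at $z^i$. Add to each $Z_j$ an arbitrary multiple of $u_1u_2^T-u_2u_1^T$. The added columns lie in the span of $u_1$ and $u_2$, so a best rank-two approximation of $H$ can absorb them. Thus $\sigma_3(H)$ does not increase. Neither does $g_1$, since $Y$ and $\tau$ do not involve $Z$. Every row of the $Z$-component of $\zeta^i$ is therefore orthogonal to the coordinate vector of $u_1u_2^T-u_2u_1^T$, and that component is singular. Because $B$ is invertible, this happens for only finitely many $i$.

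For large $i$, then, $g_2(z^i)<g_1(z^i)$. So $z^i$ lies in the window and $g=g_2$ nearby. Apply the maximum rule to the three terms of $g_2$. The components in $t_1$ and $t_2$ show that the weights tend to $\frac12,\frac12,0$. Along a subsequence, the subgradients of $G$ involved converge to some $\eta\in\partial^LG(0)$. By Lemmas 4.3(b) and 6.1(b), I may also assume $\nabla_y\phi\to q\in\mathcal O$. Comparing components in $(y,Z)$ gives $\eta=-(q,B)$, and $|\eta|_1<\kappa$. Proposition 5.1 now says $q\in\Sigma$, a contradiction. ∎

Appending constant diagonal entries carries each hardness result to larger $k$. Propositions 3.3, 4.2, 5.2 and 6.2 therefore combine to give the classification.

**Theorem 6.3 (Stationarity)** *Fix $k\ge2$, and consider rational symmetric affine pencils of arbitrary size and with arbitrarily many parameters.*

*(a) $\mathrm{STAT}^F_k$ is $\forall\mathbf R$-complete.*

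*(b) $\mathrm{STAT}^C_k$ is $\exists\mathbf R$-complete.*

*(c) $\mathrm{STAT}^L_k$ is complete for $\exists\mathbf R\vee\forall\mathbf R$ if $k=2$, and is $\exists\forall\mathbf R$-complete if $k\ge3$.*

**Example 6.4 (Diagonal Pencils)** For diagonal pencils and fixed $k$, all three tests reduce to polynomially many linear programs. After discarding inactive entries and adjusting $k$, I may assume that $g(z)$ is the k'th largest of linear forms $\langle a_i,z\rangle$.

Fréchet stationarity says that $\max_{i\notin S}\langle a_i,\cdot\rangle\ge0$ whenever $|S|=k-1$. The same test works at any rational point.

Limiting stationarity says that $g$ has a local minimizer. Such a point has value zero, so it lies in a cone
$$\{z:\ \langle a_i,z\rangle>0\ (i\in S),\ \ \langle a_i,z\rangle\le0\ (i\notin S)\}$$
with $|S|<k$. Since $g\le0$ on this cone, nearby relative interior points are also local minimizers. All relative interior points share a sign pattern, so testing one for each $S$ suffices.

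Finally, $\partial^Cg(0)$ is the convex hull of those $a_i$ that are the gradient on an open set. To find them, enumerate the sets of fewer than $k$ forms that may exceed $\langle a_i,\cdot\rangle$, and solve the resulting strict linear inequalities.

## 7 Concluding remarks

On the whole space $S_n$, Lewis's theorem makes the subgradients of $\lambda_k$ no more complicated than those of an order statistic. Theorem 6.3 and Example 6.4 show how sharply the two part company on affine subspaces. The limiting subdifferential lies between the other two as a set, yet its test is at least as hard as both. Its change of complexity at $k=3$ is genuine unless $\exists\forall\mathbf R$ is closed under complement.

These results concern exact tests in the worst case. The reductions use doubly exponentially small quantities, and I make no claim about approximate stationarity or generic pencils. Theorem 4.4 also needs extra parameters. It would be interesting to know how few suffice.
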